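# A Short Proof of δ-Antipassivity in Task Allocation Games under Symmetry and Sign Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit task allocation games, in which a population of agents works off backlogs of jobs and is paid through a linear function of those backlogs. Each task is cleared at a rate that increases with its own backlog and does not depend on the other backlogs. The main theorem of Park and Barreiro-Gomez assumes a continuously differentiable map that balances the backlogs, together with symmetry, sign, and best-response conditions on the payoff matrix. It concludes that the game is δ-antipassive and that the optimal stationary state is an equilibrium of the closed loop.

We give a short, self-contained proof of the full theorem. The original proof differentiates a line integral with a moving endpoint. We build the antistorage function from the derivatives it needs to have, and obtain its nonnegativity from the first-order condition at a minimum. The argument needs the sign condition only task by task and only on the population simplex, and it allows continuous curves in place of the balancing map.

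## I. Introduction

We study the passivity of task allocation games [1], [2]. In these games, jobs accumulate in several tasks, and a large population of agents chooses among strategies that clear them. A designer converts the backlog vector $q$ into payoffs $p=Gq$. The matrix $G$ should make the game δ-antipassive, because this property is the basis of convergence results for δ-passive learning dynamics [3]–[5]. Park and Barreiro-Gomez [1, Theorem 1] gave sufficient conditions on $G$.

To establish δ-antipassivity, one exhibits an antistorage function. Legendre transforms supply such functions for smoothing dynamics in [4], [5], and a Bregman divergence serves a similar purpose for counterclockwise dissipativity in [6]. Those constructions rely on convexity or concavity, which is not assumed here. The function in [1] is a line integral starting at a profile $g(q)$ that holds the backlogs constant. Park [7, Lemma 1] treats the case in which $G$ is the identity and each task is served by its own strategy, so that the line integral becomes a sum of scalar integrals. The later study [8] assumes δ-antipassivity and refers to [1] for the construction. We know of no proof of the general theorem other than the original.

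The main labor in that proof is the differentiation of the line integral in $q$. The integrand, the path, and the endpoint all move, and the terms containing the Jacobian of $g$ must be shown to cancel [1, Eq. (24)]. Our proof has no such step. We take a potential with a fixed base point and subtract one function of one variable for each task, chosen so that the $q$-derivatives have the right signs. Those signs then force the minimizers to be exactly the stationary states. Neither the differentiability of $g$ nor the equation defining it is used.

Several ingredients are borrowed. Integrating the payoff rate and checking dissipation task by task come from [1]. The potential is the one in Poincaré's lemma, familiar from potential games [9]. The correction term is modeled on the envelope formula of mechanism design [10]–[12], and the small quadratic perturbation is a standard device in proofs of maximum principles [13]. Our contribution is to combine them into a proof of this theorem.

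Section II recalls the model, and Section III gives the construction and deduces the theorem of [1]. Section IV treats examples, and Section V concludes. The Appendix contains the proofs, which use only calculus.

## II. Problem Description

There are $m$ tasks and $n$ strategies. The backlogs form a vector $q\in\mathbb R_+^m$, and a population of mass $M>0$ has its state in
$$\mathbb X_M=\Big\{x\in\mathbb R_+^n : \textstyle\sum_j x_j=M\Big\}.$$
We write $G_i$ for the $i$-th column of $G\in\mathbb R^{n\times m}$, $e_i$ for a standard basis vector, and $\partial_i$ for $\partial/\partial q_i$. Derivatives at the boundary of an orthant are one-sided.

### A. Task Allocation Games

The game is
$$\dot q=-\mathcal F(q,x)+w,\qquad p=Gq, \tag{1}$$
where $\mathcal F:\mathbb R_+^m\times\mathbb R_+^n\to\mathbb R_+^m$ is continuously differentiable and $w\in\mathbb R_+^m$. Put $f=\mathcal F-w$, so that $\dot q=-f$. The stationary states form the set
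$$\mathbb O=\{(q,x)\in\mathbb R_+^m\times\mathbb X_M : f(q,x)=0\}.$$
We keep the standing hypotheses of [1, Section II-A].

**Assumption 1.** Each $f_i$ depends only on $(q_i,x)$ and satisfies $\partial_i f_i>0$ and $f_i(0,x)\le 0$.

As in [1], the game is *δ-antipassive* if it has a *δ-antistorage function*. This is a continuously differentiable $\mathcal L:\mathbb R_+^m\times\mathbb X_M\to\mathbb R_+$ such that
$$\mathcal L=0\iff f=0\iff \nabla_q^T\mathcal L\,f=0, \tag{2a}$$
$$\mathcal L(q(t),x(t))-\mathcal L(q(t_0),x(t_0))\le-\int_{t_0}^t\dot q^TG^T\dot x\,\mathrm d\tau. \tag{2b}$$
Inequality (2b) must hold along (1) for all $t\ge t_0\ge0$ and every locally absolutely continuous trajectory $x(\cdot)$ in $\mathbb X_M$.

### B. Agent Strategy Revision Model

The agents follow Kullback–Leibler divergence regularized learning [14], with parameters $\theta\in\mathbb X_M$ and $\eta>0$:
$$\dot x_j=M\frac{\theta_j\exp(p_j/\eta)}{\sum_{l}\theta_l\exp(p_l/\eta)}-x_j. \tag{3}$$
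Together, (1) and (3) form the closed loop.

**Problem 1.** Let $(q^\ast,x^\ast)$ minimize a given cost $c(q)$ over $\mathbb O$. Verify, from conditions on $G$, that (1) is δ-antipassive and that $(q^\ast,x^\ast)$ is a closed-loop equilibrium when $\theta=x^\ast$.

## III. Antistorage Function Design

The solution in [1] assumes a continuously differentiable *balancing map* $g:\mathbb R_+^m\to\mathbb R_+^n$, meaning that $f(q,g(q))=0$ for all $q$. With $p^\ast=Gq^\ast$, the conditions [1, Eqs. (15a)–(15c)] read
$$G\nabla_x f(q,x)\text{ is symmetric on }\mathbb R_+^m\times\mathbb R_+^n, \tag{4a}$$
$$f_i(q_i,x)\,G_i^T(x-g(q))>0\quad\text{for all }(q,x)\notin\mathbb O\text{ and all }i, \tag{4b}$$
$$x_j^\ast(p_j^\ast-p_l^\ast)\ge0\quad\text{for all }j,l. \tag{4c}$$
The statement in [1] does not specify whether $x$ in (4b) ranges over $\mathbb X_M$ or over $\mathbb R_+^n$. We take $\mathbb X_M$. This is the weaker hypothesis, so both readings are covered.

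Our starting point is the potential
$$\Phi(q,x)=\int_0^1x^TGf(q,\tau x)\,\mathrm d\tau. \tag{5}$$
It is continuously differentiable and is a sum of terms that each involve a single $q_i$. Thus $\partial_i\Phi$ is a continuous function of $(q_i,x)$ alone, which we call $\psi_i(q_i,x)$.

**Lemma 1.** *Under Assumption 1 and (4a), we have $\nabla_x\Phi=Gf$. Moreover, for all $i$, $s\ge0$, and $x,y\in\mathbb R_+^n$,*
$$\operatorname{sgn}\big(\psi_i(s,x)-\psi_i(s,y)\big)=\operatorname{sgn}\,G_i^T(x-y). \tag{6}$$

Appendix A proves the lemma. The potential already has the $x$-gradient that (2b) calls for. For dissipation, we also want the $q_i$-derivative to have the sign of $f_i$. By (6), we can arrange this by subtracting from $\psi_i$ its value at a suitable reference profile.

**Theorem 1.** *Let Assumption 1 hold, and let $(q^\ast,x^\ast)\in\mathbb O$.*

*(i) Suppose that (4a) holds and that there are continuous curves $\gamma_1,\dots,\gamma_m:\mathbb R_+\to\mathbb R_+^n$ such that, for all $i$, $s\ge0$, and $x\in\mathbb X_M$,*
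$$f_i(s,x)\ne0\ \implies\ f_i(s,x)\,G_i^T(x-\gamma_i(s))>0. \tag{7}$$
*Define*
$$U(q,x)=\Phi(q,x)-\sum_{i=1}^m\int_0^{q_i}\psi_i(s,\gamma_i(s))\,\mathrm ds. \tag{8}$$
*Then $\mathcal L=U-U(q^\ast,x^\ast)$ is a δ-antistorage function for (1).*

*(ii) If (4c) holds, then $(q^\ast,x^\ast)$ is a closed-loop equilibrium for $\theta=x^\ast$ and every $\eta>0$.*

Appendix B proves the theorem. The result of Park and Barreiro-Gomez is a special case.

**Corollary 1** ([1, Theorem 1])**.** *Let Assumption 1 hold, let $g$ be a balancing map, and let $(q^\ast,x^\ast)$ minimize $c$ over $\mathbb O$. If $G$ satisfies (4a)–(4c), then (1) is δ-antipassive, and $(q^\ast,x^\ast)$ is a closed-loop equilibrium for $\theta=x^\ast$ and every $\eta>0$.*

Indeed, take $\gamma_i(s)=g(se_i)$. If $f_i(s,x)\ne0$, then $(se_i,x)\notin\mathbb O$, and (4b) at this point is (7).

**Remark 1.** Read literally, (4b) cannot hold when $m\ge2$: the point $(q^\ast+e_2,x^\ast)$ lies outside $\mathbb O$, yet $f_1$ vanishes there. The natural repair is to require (4b) only for those $i$ with $f_i(q_i,x)\ne0$. Our deduction uses only these instances, so it proves the repaired statement as well as the printed one.

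**Remark 2.** The function used in [1] equals $\Phi(q,x)-\Phi(q,g(q))$. Since $\nabla_x\Phi(q,g(q))=0$, its $q_i$-derivative is $\psi_i(q_i,x)-\psi_i(q_i,g(q))$. Formula (8) starts from a derivative of this form and integrates it.

Nonnegativity in [1] comes from a termwise sign check along the segment from $g(q)$ to $x$. That check is briefer than our argument at a minimum, but it needs (4b) at points outside $\mathbb X_M$. Section IV-B shows that its conclusion can fail when (4b) is assumed only on $\mathbb X_M$.

## IV. Examples

### A. Resource Collection and Sensor Scheduling

Consider the rates
$$\mathcal F_i(q_i,x)=\rho_i(q_i)(b_i^Tx)^{\beta_i},\qquad \rho_i(s)=R_i\tanh(\alpha_is/2), \tag{9}$$
where $R_i,\alpha_i>0$, $\beta_i\ge1$, and $b_i\in\{0,1\}^n$ is nonzero. They include [1, Example 1] with $\beta_i\ge1$ and [1, Example 2] with $\beta_i=1$. If $w_i>0$, there is no balancing map on all of $\mathbb R_+^m$, because $\mathcal F_i(0,\cdot)=0$. The construction (8) still applies.

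**Proposition 1.** *Let $\mathcal F$ be given by (9), with every $w_i>0$ and $\mathbb O\ne\emptyset$. If $G_i=k_ib_i$ with $k_i>0$ for each $i$, then (1) is δ-antipassive.*

Appendix C gives the verification. The four matrices computed in [1, Section IV] from sampled constraints all have this form.

### B. A Negative Line Integral

Let $m=n=M=G=1$, and set
$$\kappa(x)=x(1-x)^2e^{-x},\qquad g(q)=\tfrac1{10}\tanh q,\qquad f(q,x)=\kappa(g(q))-\kappa(x).$$
Taking $w=\max_{x\ge0}\kappa(x)$ makes $\mathcal F=f+w$ nonnegative. Assumption 1 holds because $\kappa\ge0$, $\kappa(0)=0$, and $\kappa'(x)=e^{-x}(1-x)(1-4x+x^2)$ is positive on $[0,1/10]$.

Here $g$ is a balancing map, $\mathbb X_M=\{1\}$, and $\mathbb O=\{(0,1)\}$. Conditions (4a) and (4c) are trivial, and (4b) says that $\kappa(g(q))(1-g(q))>0$ for $q>0$, which is true. Nevertheless, the line integral of [1] takes the value $-\int_0^1\kappa(x)\,\mathrm dx<0$ at $(0,1)$. Theorem 1, with $\gamma_1=g$, gives
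$$\mathcal L(q,1)=\int_0^{g(q)}(1-u)\kappa'(u)\,\mathrm du,$$
which vanishes at $q=0$ and is positive elsewhere.

## V. Conclusions

We proved the main theorem of [1] by correcting a potential one task at a time and locating the minimizers of the result. Under Assumption 1 and the symmetry condition (4a), the sign condition (7) and one stationary state suffice for δ-antipassivity. The construction relies on each rate depending on a single backlog. We have not addressed rates that couple several backlogs.

## Appendix

### A. Proof of Lemma 1

The first claim is Poincaré's lemma. By (4a),
$$\nabla_x\Phi(q,x)=\int_0^1\big(Gf+\tau\,G(\nabla_xf)\,x\big)\,\mathrm d\tau=\big[\tau\,Gf(q,\tau x)\big]_{\tau=0}^{\tau=1}=Gf(q,x),$$
where $f$ and $\nabla_xf$ in the integrand are evaluated at $(q,\tau x)$. Consequently, for fixed $x$ and $y$,
$$\Phi(q,x)-\Phi(q,y)=\sum_{k=1}^m G_k^T(x-y)\int_0^1f_k\big(q_k,y+\tau(x-y)\big)\,\mathrm d\tau. \tag{10}$$
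The $q_i$-derivative of the right side is $G_i^T(x-y)$ times the average of $\partial_if_i$ over the segment from $y$ to $x$. This average is positive, which gives (6). ∎

### B. Proof of Theorem 1

*Dissipation.* By (8) and Lemma 1, $U$ is continuously differentiable, with
$$\nabla_xU=Gf,\qquad \partial_iU=\psi_i(q_i,x)-\psi_i(q_i,\gamma_i(q_i)).$$
On $\mathbb R_+^m\times\mathbb X_M$, (6) and (7) therefore give
$$f_i\,\partial_iU>0\quad\text{whenever }f_i\ne0. \tag{11}$$
So $\nabla_q^TU\,f\ge0$, with equality exactly when $f=0$. This is the second equivalence in (2a). Along (1), we have $\dot q=-f$, and hence, almost everywhere,
$$\dot U=-\nabla_q^TU\,f+f^TG^T\dot x\le-\dot q^TG^T\dot x.$$
Integration yields (2b).

*Minimizers.* To finish (i), it suffices to show that the global minimizers of $U$ on $\mathbb R_+^m\times\mathbb X_M$ are exactly the points of $\mathbb O$.

If $f_i\ne0$ at a point, then by (11) a small move of $q_i$ in the direction $-f_i$ lowers $U$. The move keeps $q_i\ge0$, since $f_i>0$ forces $q_i>0$. Thus every minimizer is in $\mathbb O$.

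Conversely, fix $(r,z)\in\mathbb O$, $K>\max_i r_i$, and $\epsilon>0$. Let $(q,x)$ minimize $U(q,x)+\epsilon\|x-z\|_2^2$ over the compact set $[0,K]^m\times\mathbb X_M$. If $f_i(q_i,x)\ne0$, the move just described must be blocked by the box, so $q_i=K$ and $f_i(K,x)<0$. Since $f_i(K,z)>f_i(r_i,z)=0$, condition (7) gives
$$G_i^Tx<G_i^T\gamma_i(K)<G_i^Tz.$$
Each such $i$ therefore contributes a negative term to
$$\sum_{i=1}^mf_i(q_i,x)\,G_i^T(z-x)-2\epsilon\|z-x\|_2^2.$$
This expression is the derivative of the objective in the feasible direction $(0,z-x)$, so it is nonnegative. It follows that $f(q,x)=0$ and $x=z$. Then $q=r$, because each $f_i(\cdot,z)$ is strictly increasing.

So $(r,z)$ is the minimizer for every such $\epsilon$ and $K$. Letting $\epsilon\to0$ and then $K\to\infty$ shows that it minimizes $U$ globally.

*Equilibrium.* Put $\bar p=\max_lp_l^\ast$. By (4c), $x_j^\ast e^{p_j^\ast/\eta}=x_j^\ast e^{\bar p/\eta}$ for every $j$. With $\theta=x^\ast$, the right side of (3) at $(q^\ast,x^\ast)$ is therefore $Mx_j^\ast/M-x_j^\ast=0$. Since also $f(q^\ast,x^\ast)=0$, (ii) follows. ∎

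### C. Proof of Proposition 1

The matrix $G\nabla_xf$ is a linear combination of the matrices $b_ib_i^T$, so (4a) holds. Put $\lambda_i(s)=(w_i/\rho_i(s))^{1/\beta_i}$, with $\lambda_i(0)=\infty$. Choose $j$ with $b_i^Te_j=1$, and let
$$\gamma_i(s)=\min\{\lambda_i(s),2M\}\,e_j.$$
This curve is continuous. On $\mathbb X_M$ we have $b_i^Tx\le M$, so both $f_i(s,x)$ and $G_i^T(x-\gamma_i(s))$ have the sign of $b_i^Tx-\lambda_i(s)$. This proves (7).

Assumption 1 holds except that $\partial_if_i$ vanishes where $b_i^Tx=0$. Appendices A and B use its strict positivity twice, and both uses remain valid:

1. In deriving (6) from (10), the average of $\partial_if_i$ must be positive when $G_i^T(x-y)\ne0$. In that case the nonnegative numbers $b_i^Tx$ and $b_i^Ty$ differ, so $\partial_if_i>0$ on the open segment.
2. The function $f_i(\cdot,z)$ must be strictly increasing when $(r,z)\in\mathbb O$. This holds because $\mathcal F_i(r_i,z)=w_i>0$ forces $b_i^Tz>0$.

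The proof of Theorem 1(i) therefore applies. ∎
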